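\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Minimax Dynamic Regret for Non-Stationary Linear MDPs\\ without Resets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many online decision problems, the current action affects which actions
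will be feasible later, the system is never reset, and both rewards and
dynamics drift. We study these problems as non-stationary average-reward
linear Markov decision processes with dimension $d$, bias span at most $H$,
and path length $P_T$ over $T$ rounds. We show that the minimax dynamic
regret is
$\widetilde\Theta\bigl(d\sqrt{HT}+(dH)^{2/3}T^{2/3}P_T^{1/3}\bigr)$
whenever $T/(1+P_T)$ exceeds a polynomial in $d$ and $H$. The upper bound is
attained by an algorithm that does not know $P_T$ and runs in polynomial time
for finite decision sets, whatever the number of states. To our knowledge the
result is new even without drift, where the best previous guarantee was
$\tO(H\sqrt{d^3T})$. The proof reduces learning to reaching a prescribed
reward rate on a block. It uses a regression filter that tolerates $\sqrt d$
times more drift than a reduction to misspecification allows.
\end{abstract}

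\section{Introduction}

An ad shown today uses up exposure that is unavailable tomorrow, and a
treatment given today limits the treatments that can follow it. In such
problems the feasible actions depend on earlier decisions. The environment
also changes over time, and there is no point at which the system starts
afresh.

The non-stationary linear bandit is the basic model of a changing environment.
At round $t$ the learner picks a feature vector $a_t$ from a decision set
$\cA_t\subseteq\mathbb R^d$ and earns $\ip{a_t}{\theta_t}$ in expectation,
while $\theta_t$ moves along a path of length $P_T$. \citet{hu2026} let
$\cA_t$ depend on the past. By treating the drift inside each block of rounds
as misspecification, they obtain dynamic regret
$\tO(d\sqrt T+d^{5/6}T^{2/3}P_T^{1/3})$ for known $P_T$. The lower bound of
\citet{cheung2022} is $\Omega(d^{2/3}T^{2/3}P_T^{1/3})$.

The bandit benchmark is the best action in the set that the learner actually
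faces. It does not penalize a learner for steering itself into poor decision
sets. To measure that loss one needs a law for how the sets evolve, and the
linear law is the linear Markov decision process (MDP) of \citet{jin2020}.
There, $\cA_t$ is determined by a state, and the distribution of the next
state is linear in $a_t$. Let $J_t$ be the optimal long-run reward rate of the
model in force at round $t$, and let $r_t$ be the learner's reward. As in
\citet{cheung2020}, the dynamic regret is
\[
  \Reg_T:=\E\sum_{t=1}^T(J_t-r_t).
\]
The path length now includes the drift of the dynamics. A further parameter,
the span $H$ of the optimal bias function, bounds the total advantage that one
state can have over another.

The optimal regret for this problem has been open even for $P_T=0$. In that
case \citet{wei2021linear} prove $\tO(H\sqrt{d^3T})$ with an inefficient
algorithm, and \citet{hong2025a} and \citet{hong2025b} reach the same bound
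efficiently. The known lower-bound construction gives $\Omega(d\sqrt{HT})$
\citep{wu2022}, which leaves a factor $\sqrt{dH}$. For $P_T>0$, the guarantees
we know of either scale with the number of states or assume that the system is
reset after every episode.

\medskip\noindent\textbf{Our contributions.}
We determine the minimax rate in all four parameters, up to logarithmic
factors, when $T/(1+P_T)$ is at least a polynomial in $d$ and $H$.

The central step is a subroutine that receives a target reward rate $g$ and a
tolerance $\eps$. If $g$ is attainable and the drift is at most $\eps/(8H)$,
it earns $g-O(\eps)$ per round over about $d^2H/\eps^2$ rounds. Three
difficulties arise in constructing it. First, misspecification is amplified by
$\sqrt d$, so a reduction to it cannot tolerate this much drift. We use a
two-stage regression filter whose state evolves by Euclidean contractions, so
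that a parameter change is never amplified. Second, uniform concentration over
value functions costs a power of $d$. Episodic analyses avoid this cost by
showing that the estimates converge to the optimal value function, which need
not happen here. We instead make the \emph{difference} of any two estimates
nearly a bounded submartingale along the observed trajectory, which forces its
total variance to be small. Third, planning without a terminal step is a
fixed-point problem, and the estimated Bellman operator may be expansive. We
damp it toward the previous estimate and show that the total cost of damping
is small. An outer procedure then searches for the largest attainable target
and follows it as it moves.

This gives the following two results.
\begin{itemize}
\item \textbf{Upper bound.} Without knowing $P_T$,
Algorithm~\ref{alg:track} achieves (Theorem~\ref{thm:main})
\[
  \Reg_T\le\tO\Bigl(d\sqrt{HT}+(dH)^{2/3}T^{2/3}P_T^{1/3}
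  +d^8H^2\sqrt{TP_T}+d^9H^2\Bigr).
\]
For $P_T=0$ this is $\tO(d\sqrt{HT}+d^9H^2)$, which removes the factor
$\sqrt{dH}$ from the leading term.
\item \textbf{Lower bound.} Every policy suffers
$\Omega\bigl(d\sqrt{HT}+(dH)^{2/3}T^{2/3}P_T^{1/3}\bigr)$ on some instance,
even if it knows $P_T$ (Proposition~\ref{prop:lower}).
\end{itemize}
We assume that a bound $H$ on the span is known, as do the stationary
algorithms above. Our model does not contain that of \citet{hu2026}, whose
decision sets need not follow any law.

\medskip\noindent\textbf{Related work and positioning.}
Drifting tabular MDPs without resets are studied by \citet{ortner2019},
\citet{cheung2020} and \citet{wei2021master}. Drifting episodic models with
linear structure are studied by \citet{touati2020}, \citet{zhou2022},
\citet{wei2021master} and \citet{wang2026}. In stationary problems, optimal
rates are known for episodic linear MDPs \citep{he2023,agarwal2023} and for
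average-reward linear \emph{mixture} MDPs \citep{wu2022,chae2025}. A mixture
model has only $d$ unknown transition parameters, so the second difficulty
above does not occur in it.

Several of our tools come from earlier work. The first stage of our filter is
the least-mean-squares recursion, whose energy inequality is classical
\citep{hassibi1996}. Correcting a filter by a regression on its residuals is
in the spirit of \citet{friedland1969}. The sample weights follow
\citet{he2022}. A dimension-free variance bound for ridge regression is due to
\citet{zhao2023}, and we prove our version by the method of
\citet{pinelis1994}. Decreasing and rarely updated value functions appear in
\citet{he2023}, truncation from above in \citet{fruit2018}, and shrinking the
estimates of uncertain actions in \citet{cassel2024} and \citet{moulin2025}.
\citet{haji2023} study target rates in tabular MDPs. The random tests of our
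outer procedure follow \citet{auer2019} and \citet{wei2021master}. We give a
separate analysis of these tests, because the black-box bound of
\citet{wei2021master} moves additive terms into the leading coefficient.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:setting} states the model. Section~\ref{sec:block} proves the
guarantee for one block and one target. Section~\ref{sec:dynamic} derives the
dynamic-regret bound and states the lower bound. Section~\ref{sec:conc} lists
open questions. The appendices contain two concentration lemmas and the proof
of the lower bound.

\section{Problem Setting}\label{sec:setting}

Let $\cS$ be a finite or countable state space, and let $T\ge2$. Each state
$s$ has a nonempty compact decision set $\cA(s)$ in the Euclidean unit ball of
$\mathbb R^d$. Put $\cA:=\bigcup_s\cA(s)$. At round $t$ the learner sees $s_t$
and $\cA(s_t)$, plays $a_t\in\cA(s_t)$, and then sees a reward $r_t\in[0,1]$
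and the state $s_{t+1}$. The first state is arbitrary.

Vectors carry the Euclidean norm and matrices the operator norm. For
$\mu:\cS\to\mathbb R^d$ and bounded $f:\cS\to\mathbb R$, write
$\mu f:=\sum_s\mu(s)f(s)$ and $\|\mu\|:=\sup\{\|\mu f\|:\|f\|_\infty\le1\}$.

\begin{assumption}[Linear rewards and transitions]\label{ass:linear}
An unknown sequence $(\theta_t,\mu_t)_{t=1}^T$ is fixed in advance, with
$\|\theta_t\|,\|\mu_t\|\le S$ for a known $S\ge1$. For every $a\in\cA$ we have
$\ip a{\theta_t}\in[0,1]$, and $\ip a{\mu_t(\cdot)}$ is a probability
distribution on $\cS$. Given the past and $a_t$, the reward $r_t$ has mean
$\ip{a_t}{\theta_t}$ and $s_{t+1}$ has law $\ip{a_t}{\mu_t(\cdot)}$.
\end{assumption}

Write $w_t(f):=\theta_t+\mu_tf$, so that $\ip a{w_t(f)}$ is the Bellman backup
of $f$ at action $a$.

\begin{assumption}[Bias span]\label{ass:span}
A number $H\ge1$ is known such that, for each $t$, there are $J_t\in[0,1]$ and
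$h_t:\cS\to[0,H]$ with
\begin{equation}\label{eq:bellman}
  J_t+h_t(s)=\max_{a\in\cA(s)}\ip a{w_t(h_t)}\qquad\text{for all }s\in\cS.
\end{equation}
\end{assumption}

No mixing or diameter condition is imposed.

\medskip\noindent\emph{Block notation.}
For an interval of rounds $\cI$, let
\[
  P_\cI:=\sum_{t:\;t,t+1\in\cI}
  \bigl(\|\theta_{t+1}-\theta_t\|+\|\mu_{t+1}-\mu_t\|\bigr),
  \qquad P_T:=P_{\{1,\dots,T\}}.
\]
If $\|f\|_\infty\le H$, the path $(w_t(f))_{t\in\cI}$ has length at most
$HP_\cI$. For $t,t'\in\cI$, equation \eqref{eq:bellman} then gives
$J_t+h_t(s)\le J_{t'}+h_{t'}(s)+\sup(h_t-h_{t'})+HP_\cI$. Subtracting
$h_{t'}(s)$ and taking the supremum over $s$ yields
\begin{equation}\label{eq:gain}
  |J_t-J_{t'}|\le HP_\cI .
\end{equation}

\noindent\emph{Dynamic regret.}
The benchmark $\sum_tJ_t$ also controls the best policy that knows the whole
model sequence. On a block $\cI$ starting at $\tau$, every policy satisfies
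$\E[r_t+h_\tau(s_{t+1})-h_\tau(s_t)]\le J_t+2HP_\cI$. Using blocks of length
$m$, its expected reward is at most $\sum_tJ_t+H\lceil T/m\rceil+2mHP_T$.
Optimizing $m$ bounds this reward by $\sum_tJ_t+O(H+H\sqrt{TP_T})$. Our upper
bound therefore holds against such a policy as well.

\medskip\noindent\emph{Bandit specialization.}
A linear bandit with independent, identically distributed decision sets is
obtained by adding a constant coordinate to the features. Then
$h_t(s)=\max_{a\in\cA(s)}\ip a{\theta_t}$ and $H=1$, and $\Reg_T$ is the usual
dynamic regret up to the first round.

\medskip\noindent\emph{Constants.}
For sufficiently large universal constants $C_1$ and $C_2$, define
\[
  \iota:=10\log(2SHdT),\quad D:=d\iota,\quad \kappa:=C_1HD^6,\quad
  A:=C_2\iota D^2H,\quad B:=C_2\kappa D^3H .
\]
The notation $\tO$ hides powers of $\iota$. Thus $A=\tO(d^2H)$ and
$A\le B=\tO(d^9H^2)$. The letter $C$ denotes universal constants that do not
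depend on $C_1$ or $C_2$, and $[x]_+:=\max\{x,0\}$.

\section{Reaching a Target Reward Rate on a Block}\label{sec:block}

In this section the learner receives a length $n$, a tolerance $\eps$ and a
target $g$. We call the resulting procedure a \emph{trial}. Since trials will
later interrupt one another, a trial may play only some of the rounds of its
block. We number these rounds $i=1,2,\dots$ and write $t_i$, $s_i$, $a_i$,
$r_i$ and $s_i'$ for the time, state, action, reward and next state. An
\emph{interruption} is an index $i$ with $t_{i+1}\ne t_i+1$.

\medskip\noindent\emph{The regression filter.}
Fix $\eta\in(0,1]$ and $\lambda>0$. Given actions $a_1,a_2,\dots$ in the unit
ball, start from $\Phi_0=I$ and $W_0=\lambda I$, and define the \emph{width}
\[
  \sigma_i(a):=1+\eta^{-1/2}\|\Phi_i^\top a\|_{W_i^{-1}},
\]
where $\|v\|_M^2:=v^\top Mv$. The matrices are updated by
\[
  \omega_i=\sigma_{i-1}(a_i)^{-1/2},\quad x_i=\omega_ia_i,\quad
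  \phi_i=\Phi_{i-1}^\top x_i,\quad
  \Phi_i=(I-\eta x_ix_i^\top)\Phi_{i-1},\quad W_i=W_{i-1}+\phi_i\phi_i^\top .
\]
For a sequence $y$ of real labels, start from $z_0=q_0=0$ and set
\[
  e_i=\omega_iy_i-\ip{x_i}{z_{i-1}},\quad z_i=z_{i-1}+\eta e_ix_i,\quad
  q_i=q_{i-1}+e_i\phi_i,\quad \widehat w_i(y):=z_i+\Phi_iW_i^{-1}q_i .
\]
The iterate $z_i$ takes gradient steps, which follow drift well but forget
their starting point slowly. The second term of $\widehat w_i$ estimates the
right starting point by ridge regression on the residuals. Both
$\widehat w_i(y)$ and the \emph{filter state}
$X_i(y):=(z_i,\sqrt\eta\,W_i^{-1/2}q_i)\in\mathbb R^{2d}$ are linear in $y$.

\begin{lemma}\label{lem:filter}
The following hold for all $m\ge0$ and $\|a\|\le1$.
\begin{enumerate}
\item[(a)] $X_i=\Gamma_iX_{i-1}+y_i\gamma_i$, where $\Gamma_i$ and $\gamma_i$
depend only on $a_1,\dots,a_i$ and satisfy $\|\Gamma_i\|\le1$ and
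$\|\gamma_i\|\le\sqrt2\,\eta$. Moreover,
$|\ip a{\widehat w_m(y)}|\le\sigma_m(a)\|X_m(y)\|$.
\item[(b)] If $v_0,\dots,v_m\in\mathbb R^d$ and $y_i=\ip{a_i}{v_i}$ for
$1\le i\le m$, then
\[
  |\ip a{\widehat w_m(y)-v_0}|\le\sigma_m(a)
  \Bigl(\sqrt{\eta\lambda}\,\|v_0\|+2\sum_{i=1}^m\|v_i-v_{i-1}\|\Bigr).
\]
\item[(c)] $\sum_{i\le m}\min\{1,\eta\sigma_{i-1}(a_i)\}
\le2\eta m+2d\log(1+m/\lambda)$.
\item[(d)] For $p\le m$, $\sigma_m(a)\le\sigma_p(a)+\sqrt{\eta m}$. If also
$\sum_{p<i\le m}\eta\sigma_{i-1}(a_i)\le1$, then $\sigma_p(a)\le3\sigma_m(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
With $\sigma=\sigma_{i-1}(a_i)$, the leverage
$\ell_i:=\|\phi_i\|^2_{W_{i-1}^{-1}}$ equals $\eta(\sigma-1)^2/\sigma$. Hence
\begin{equation}\label{eq:lev}
  \eta(\sigma-2)\le\ell_i\le\eta\sigma .
\end{equation}
Since $\|q\|^2_{W^{-1}}=\max_v\{2\ip vq-\|v\|_W^2\}$, every vector $q$ and
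scalar $c$ satisfy
\begin{equation}\label{eq:ridge}
  \|q+c\phi_i\|^2_{W_i^{-1}}\le\|q\|^2_{W_{i-1}^{-1}}+c^2 .
\end{equation}

(a) Let $\Gamma_i$ be the update with label zero. Applied to an arbitrary pair
$(z,q)$, it has $e_i=-\ip{x_i}z$, so
$\|z+\eta e_ix_i\|^2\le\|z\|^2-\eta e_i^2$. Adding $\eta$ times
\eqref{eq:ridge} gives $\|\Gamma_i\|\le1$. The label enters through
$\gamma_i=\omega_i(\eta x_i,\sqrt\eta\,W_i^{-1/2}\phi_i)$, and
$\|\gamma_i\|^2\le\eta^2+\eta\ell_i/\sigma\le2\eta^2$. The last claim is the
Cauchy--Schwarz inequality.

(b) By linearity it suffices to treat a constant path and a single jump. If
$y_i=\ip{a_i}v$ for all $i$, then $v-z_i=\Phi_iv$ and $e_i=\ip{\phi_i}v$.
Thus $\widehat w_m=v-\lambda\Phi_mW_m^{-1}v$, and the error at $a$ is at most
$\sigma_m(a)\sqrt{\eta\lambda}\|v\|$. If $y_i=\ip{a_i}v\mathbf 1\{i>p\}$, then
$X_p=0$, and $X_i-(v,0)=\Gamma_i(X_{i-1}-(v,0))$ for $i>p$. Hence
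$\|X_m\|\le2\|v\|$, and (a) applies.

(c) By \eqref{eq:lev}, each summand is at most $2\eta+2\log(1+\ell_i)$. Since
$\|\phi_i\|\le1$, we have
$\prod_{i\le m}(1+\ell_i)=\det W_m/\det W_0\le(1+m/\lambda)^d$.

(d) We have $\Phi_p^\top a-\Phi_m^\top a=\eta\sum_{p<i\le m}\ip{x_i}a\phi_i$.
By \eqref{eq:ridge}, its $W_m^{-1}$-norm is at most $\eta\sqrt{m-p}$. Together
with $W_m\succeq W_p$, this proves the first claim. Under the extra condition,
$\eta(m-p)\le1$ and $W_m\preceq\prod_{p<i\le m}(1+\ell_i)W_p\preceq3W_p$.
Therefore $\sigma_p(a)\le1+\sqrt3\,\sigma_m(a)\le3\sigma_m(a)$.
\end{proof}

We take $\eta=D/n$. Part (c) then says that typical played actions have
constant width. At those actions, part (b) bounds the effect of drift by a
constant times the path length, with no factor of $d$.

\medskip\noindent\emph{Algorithmic idea.}
If $V:\cS\to[0,H]$ satisfies $V(s)\le\ip a{w_t(V)}-g$ at the played actions,
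then the rewards average about $g$. Algorithm~\ref{alg:trial} looks for such a
function by optimistic value iteration. In each epoch it truncates the
iterates from above by the previous estimate. It also takes a fraction
$p_k(a)$ of each backup from that estimate, which makes the iteration
contract.

\begin{algorithm}[htbp]
\caption{Trial with length $n$, tolerance $\eps$ and target $g$}
\label{alg:trial}
\DontPrintSemicolon
Set $\eta=D/n$, $\lambda=1/(S^2n)$, $\alpha=(\kappa H)^{-1/2}$,
$\beta=\eps\sqrt{\kappa/H}$, $N=\lceil2n\iota\rceil$ and $V_0\equiv H$\;
\For{epoch $k=1,2,\dots$}{
  Let $m_k$ be the number of rounds played so far. Set
  $\bar\sigma_k=\sigma_{m_k}$ and $p_k=\min\{1,\beta\bar\sigma_k\}$\;
  For $f:\cS\to[0,H]$, let $\widehat w[f]$ be $\widehat w_{m_k}$ applied to
  the labels $r_i+f(s_i')$, and let
  $Q_k[f](a)=(1-p_k(a))\ip a{\widehat w[f]}+p_k(a)\ip a{\widehat w[V_{k-1}]}
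  +\eps\bar\sigma_k(a)-g$\;
  Set $f_0=V_{k-1}$. For $l=0,\dots,N$, set
  $f_{l+1}(s)=\min\bigl\{V_{k-1}(s),[\max_{a\in\cA(s)}Q_k[f_l](a)]_+\bigr\}$\;
  Set $Q_k=Q_k[f_N]$ and $V_k=f_{N+1}$\;
  \Repeat{$\sum_{m_k<j\le i}\eta\sigma_{j-1}(a_j)\ge\alpha$}{
    In the trial's next round $i$, play
    $a_i\in\arg\max_{a\in\cA(s_i)}Q_k(a)$ and store $(a_i,r_i,s_i')$\;
  }
}
\end{algorithm}

The functions in Algorithm~\ref{alg:trial} are stored through their parameters
and evaluated only at observed states. For finite decision sets, the number of
arithmetic operations is polynomial in $d$, $n$, $\iota$ and
$\max_s|\cA(s)|$. Lemma~\ref{lem:block} is the guarantee for one block.

\begin{lemma}\label{lem:block}
Let Assumptions~\ref{ass:linear} and~\ref{ass:span} hold. Let $\eps\in(0,1]$
and $A/\eps^2+B/\eps\le n\le16T$. Let $\cI$ be a block of at most $n$ rounds
that starts at $\tau$ and has $HP_\cI\le\eps/8$. Run
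Algorithm~\ref{alg:trial} on rounds of $\cI$ selected in a non-anticipating
way, with at most $n\eps/H$ interruptions. Given the history before $\tau$,
with probability at least $1-T^{-9}$, for every $m$:
\begin{enumerate}
\item[(i)] if $g\le J_\tau$, then $\sum_{i\le m}(g-r_i)\le40n\eps$;
\item[(ii)] for any $g$, $\sum_{i\le m}(r_i-J_\tau)\le3n\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Abbreviate $w=w_\tau$, $\mu=\mu_\tau$ and $h=h_\tau$. Let $k(i)$ be the epoch
of round $i$. Let $\E_i$ denote expectation given everything up to and
including the choice of $a_i$. The lower bound on $n$ gives
\begin{equation}\label{eq:small}
  \eta\sqrt{\iota Hn}\le\eps/\sqrt{C_2},\qquad D^3\kappa H/n\le\eps/C_2 .
\end{equation}
In particular, $\eta\le1$ and $H\kappa\le n\eps$. Steps 1--6 prove (i). That
claim is trivial for $g\le0$, so in those steps $0<g\le J_\tau$.

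\smallskip\noindent\emph{Step 1: counting epochs.}
Call a round \emph{closing} if the stopping condition of its epoch is met at
that round, and \emph{ordinary} otherwise. The sum in
Lemma~\ref{lem:filter}(c) is at most $4D$, and each closed epoch contributes
at least $\alpha$ to it. So there are at most
$K:=\lfloor5D\sqrt{\kappa H}\rfloor\le\kappa$ epochs. Moreover,
\begin{equation}\label{eq:widths}
  \sum_{i\text{ ordinary}}\sigma_{i-1}(a_i)\le4n,\qquad
  \sum_{i\text{ ordinary},\;k(i)=k}\sigma_{i-1}(a_i)\le\frac\alpha\eta,\qquad
  \bar\sigma_{k(i)}(a_i)\le3\sigma_{i-1}(a_i),
\end{equation}
where the last bound is Lemma~\ref{lem:filter}(d).

\smallskip\noindent\emph{Step 2: concentration.}
Every iterate $f_l$ is the minimum of $H$ and at most $K$ functions of the
form
\[
  s\mapsto\Bigl[\max_{a\in\cA(s)}
  \bigl\{(1-p(a))\ip av+p(a)\ip a{v'}+\eps(1+\|Ma\|)-g\bigr\}\Bigr]_+,
\]
where $p(a)=\min\{1,\beta(1+\|Ma\|)\}$. Here
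$\|M\|\le(\eta\lambda)^{-1/2}\le Sn$, and $\|v\|,\|v'\|\le6SHn^2$ by
Lemma~\ref{lem:filter}(a). Let $\cV$ consist of all such minima and the zero
function. This class is fixed before the trial starts. Its members have at
most $3Kd^2$ parameters, and they are Lipschitz in those parameters with a
constant polynomial in $S$, $H$ and $n$. So $\cV$ has a sup-norm net of radius
$n^{-2}$ whose log-cardinality is at most
\[
  CKd^2\iota\le CD^3\sqrt{\kappa H}=C\kappa/\sqrt{C_1}\le\kappa/4 .
\]

For $f\in\cV$, define
\[
  \zeta_i(f):=(V_{k(i)}-f)(s_i')-(V_{k(i)}-f)(s_i),\qquad
  U_m(f):=\sum_{i\le m}\zeta_i(f)^2,\qquad y_i^0:=r_i+\zeta_i(0).
\]
For a label sequence $y$, let $Z_m(y)$ be the norm of the filter state $X_m$
computed from the centered labels $y_i-\E_iy_i$. We claim that, with
probability at least $1-3e^{-\iota}$, for all $m$ and all $f,f'\in\cV$,
\begin{align}
  Z_m(y^0)+\eta\Bigl|\sum_{i\le m}(y_i^0-\E_iy_i^0)\Bigr|
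    &\le C\eta\bigl(\sqrt{\iota(n+U_m(0))}+H\iota\bigr),\label{eq:E1}\\
  Z_m(\zeta(f))&\le C\eta\bigl(\sqrt{\kappa U_m(f)}+H\kappa\bigr),
    \label{eq:E2}\\
  Z_m(\zeta(f)-\zeta(f'))
    &\le C\eta\sqrt{\kappa n}\,\bigl(\|f-f'\|_\infty+1/n\bigr),\label{eq:E3}\\
  U_m(f)&\le CH\Bigl(\sum_{i\le m}[-\E_i\zeta_i(f)]_++n\eps\Bigr).
    \label{eq:E4}
\end{align}
By Lemma~\ref{lem:filter}(a), Lemma~\ref{lem:conc} in the appendix applies to
the filter state. At level $L=\iota$, applied once to the filter state and
once to the plain sum, it gives \eqref{eq:E1}. No net is needed there, because
$V_{k(i)}$ is known before round $i$. At level $L=\kappa$ it gives
\eqref{eq:E2} and \eqref{eq:E3} for all points and pairs of points of the net.
Lemma~\ref{lem:var} at level $\kappa$ gives \eqref{eq:E4} on the net. Indeed,
the sum of the $\zeta_i(f)$ telescopes except at ends of epochs and at
interruptions, and $H(K+n\eps/H+\kappa)\le3n\eps$. Finally, replacing $f$ by a
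nearest net point changes each $\zeta_i(f)$ by at most $2n^{-2}$, and hence
changes $Z_m$ by at most $C\eta/n$. These changes are absorbed in the
constants. We work on this event through Step 6.

\smallskip\noindent\emph{Step 3: the planning loop converges.}
Let $f,f'\in\cV$ and $x=\|f-f'\|_\infty$. The labels $(f-f')(s_i')$ have
conditional means $\ip{a_i}{\mu_{t_i}(f-f')}$. Apply
Lemma~\ref{lem:filter}(b) to these means and \eqref{eq:E3} to the centered
labels. Using $\sqrt{\eta\lambda}\,S\le\eta$, we obtain for $a\in\cA$
\[
  |\ip a{\widehat w[f]-\widehat w[f']}|
  \le x+\bar\sigma_k(a)\bigl(2P_\cI+C\eta\sqrt{\kappa n}\bigr)(x+1/n)
  \le x+\tfrac12\beta\bar\sigma_k(a)(x+1/n).
\]
The second inequality uses $2P_\cI\le\beta/4$ and \eqref{eq:small}.
Multiplying by $1-p_k(a)$, which vanishes unless
$p_k(a)=\beta\bar\sigma_k(a)$, gives
\[
  |Q_k[f](a)-Q_k[f'](a)|\le\frac1n
  +\Bigl(1-\frac{p_k(a)}2\Bigr)\Bigl[x-\frac1n\Bigr]_+ .
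\]
Since $p_k\ge1/n$, the quantity $[\|f_{l+1}-f_l\|_\infty-1/n]_+$ shrinks by a
factor $1-1/(2n)$ in each iteration. Thus
$\|f_{N+1}-f_N\|_\infty\le1/n+He^{-\iota}\le2/n$, and
\begin{equation}\label{eq:fixed}
  |Q_k(a)-Q_k[V_k](a)|\le2/n\qquad\text{for all }a\in\cA .
\end{equation}

\smallskip\noindent\emph{Step 4: consequences of accurate estimates.}
Let $\delta_k$ be the smallest number such that, for all $a\in\cA$,
\begin{equation}\label{eq:delta}
  \Bigl|Q_k(a)-\Bigl(\ip a{w(V_k)}-g+p_k(a)\ip a{\mu(V_{k-1}-V_k)}
  +\eps\bar\sigma_k(a)\Bigr)\Bigr|\le\delta_k\bar\sigma_k(a).
\end{equation}
This number is finite. Step 5 shows by induction that $\delta_k\le\eps/2$.
Here we fix $k$, assume $\delta_j\le\eps/2$ for all $j<k$, and draw two
conclusions. We use throughout that $V_j\le V_{j-1}$ by construction.

The first conclusion is that $V_j\ge h$ for all $j<k$. This holds for $j=0$.
Suppose it holds for $j-1$, and put $x=\sup_s[h(s)-V_j(s)]_+$. By
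\eqref{eq:delta}, \eqref{eq:bellman} and $g\le J_\tau$,
\[
  \max_{a\in\cA(s)}Q_j(a)\ge\max_{a\in\cA(s)}\ip a{w(V_j)}-g+\eps/2
  \ge h(s)-x+\eps/2 .
\]
Hence $x\le[x-\eps/2]_+$, which forces $x=0$. The display also shows that the
maximum is positive. So $V_j(s_i)\le Q_j(a_i)$ for every round $i$ of
epoch $j$.

The second conclusion concerns the Bellman residuals
\[
  R_i(f):=\ip{a_i}{w(f)}-g-f(s_i),\qquad b_i:=[-R_i(V_{k(i)})]_+ .
\]
Let $\nu_j:=\sup_{a\in\cA}\ip a{\mu(V_{j-1}-V_j)}$. For $i$ in epoch $j<k$,
the bound $V_j(s_i)\le Q_j(a_i)$ and \eqref{eq:delta} give
$b_i\le(2\eps+\beta\nu_j)\bar\sigma_j(a_i)$. Also $b_i\le2H$ always.

To sum the $\nu_j$, choose a basis $a^1,\dots,a^{d'}$ of the span of $\cA$
from the closure of $\cA$, with determinant of maximal absolute value. By
Cramer's rule, every $a\in\cA$ has coefficients in $[-1,1]$ in this basis,
which is called a barycentric spanner \citep{awerbuch2008}. For $f\ge0$ each
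$\ip{a^l}{\mu f}$ is nonnegative, so $\ip a{\mu f}\le\sum_l\ip{a^l}{\mu f}$.
Applying this to $f=V_{j-1}-V_j$ and telescoping gives $\sum_j\nu_j\le dH$.
With \eqref{eq:widths} and $\alpha\beta=\eps/H$, we conclude that
\begin{equation}\label{eq:bsum}
  \sum_{i:\,k(i)<k}b_i\le24n\eps+\frac{3\alpha\beta dH}\eta+2HK\le29n\eps .
\end{equation}

\smallskip\noindent\emph{Step 5: the estimates are accurate.}
Keep the hypothesis of Step 4, and let $m\le m_k$. For any $f\in\cV$, the
bound $HP_\cI\le\eps$ gives
\begin{equation}\label{eq:submart}
  -\E_i\zeta_i(f)\le R_i(f)-R_i(V_{k(i)})+\eps .
\end{equation}
Since $R_i(0)\le1$, it follows from \eqref{eq:E4} and \eqref{eq:bsum} that
\begin{equation}\label{eq:U0}
  U_m(0)\le CHn .
\end{equation}

We next prove a much smaller bound for $f\in\{V_{k-1},V_k\}$. Fix a round $i$
and an epoch $j$ with $k(i)<j\le k$. By the definition of $V_j$, one of two
cases occurs.
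\begin{itemize}
\item $V_j(s_i)=V_{j-1}(s_i)$. Then $R_i(V_j)\le R_i(V_{j-1})$, because
$V_j\le V_{j-1}$ everywhere.
\item $V_j(s_i)\ge Q_j(a_i)$. Then
$R_i(V_j)\le(\delta_j-\eps)\bar\sigma_j(a_i)$ by \eqref{eq:delta}, and this is
negative if $j<k$.
\end{itemize}
Induction on $j$ gives
$R_i(f)\le\max\{R_i(V_{k(i)}),\delta_k\bar\sigma_k(a_i)\}$ for both choices of
$f$. By \eqref{eq:submart},
\[
  [-\E_i\zeta_i(f)]_+\le b_i+\eps+\delta_k\bar\sigma_k(a_i).
\]
We use this bound on ordinary rounds and $|\zeta_i(f)|\le2H$ on closing
rounds. By Lemma~\ref{lem:filter}(d) and \eqref{eq:widths}, the sum of
$\bar\sigma_k(a_i)$ over ordinary rounds $i\le m_k$ is at most
$4n+n\sqrt D\le5Dn$. Hence \eqref{eq:E4} and \eqref{eq:bsum} yield
\begin{equation}\label{eq:Uf}
  U_m(f)\le CHDn(\eps+\delta_k),\qquad f\in\{V_{k-1},V_k\}.
\end{equation}

Now take $m=m_k$. The label $r_i+f(s_i')$ has conditional mean
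$\ip{a_i}{w_{t_i}(f)}$, and its centered version equals that of
$y_i^0-\zeta_i(f)$. By Lemma~\ref{lem:filter}(a) and (b),
\[
  |\ip a{\widehat w[f]-w(f)}|\le\bar\sigma_k(a)
  \bigl(2H\eta+2HP_\cI+Z_m(y^0)+Z_m(\zeta(f))\bigr).
\]
This holds for every $f\in\cV$, so it holds for $V_{k-1}$ and $V_k$. Up to the
error in \eqref{eq:fixed}, the expression inside the absolute value in
\eqref{eq:delta} is a convex combination of the estimation errors for these
two functions. Substituting \eqref{eq:E1}, \eqref{eq:E2}, \eqref{eq:U0} and
\eqref{eq:Uf}, we get
\begin{align*}
  \delta_k&\le\frac\eps4+C\eta\Bigl(\sqrt{\iota Hn}+H\kappa
     +\sqrt{\kappa HDn(\eps+\delta_k)}\Bigr)\\
  &\le\frac\eps4+\frac{\eps+\delta_k}{16}
     +C\Bigl(\eta\sqrt{\iota Hn}+\frac{D^3\kappa H}n\Bigr).
\end{align*}
By \eqref{eq:small}, the last term is at most $\eps/8$ when $C_2$ is large.
Thus $\delta_k\le7\eps/15$, which completes the induction. Consequently
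\eqref{eq:bsum} and \eqref{eq:U0} hold for all rounds of the trial.

\smallskip\noindent\emph{Step 6: the shortfall.}
We have $\E_iy_i^0\ge g-b_i-\eps$ and $r_i=y_i^0-\zeta_i(0)$. Therefore
\[
  \sum_{i\le m}(g-r_i)\le\sum_{i\le m}(b_i+\eps)+\sum_{i\le m}\zeta_i(0)
  +\Bigl|\sum_{i\le m}(y_i^0-\E_iy_i^0)\Bigr| .
\]
The first term is at most $30n\eps$. The second telescopes to at most
$H(K+n\eps/H)\le2n\eps$. The third is at most $n\eps$, by \eqref{eq:E1},
\eqref{eq:U0} and \eqref{eq:small}. This proves (i).

\smallskip\noindent\emph{Step 7: proof of (ii).}
Put $\chi_i=h(s_i)-h(s_i')$. By \eqref{eq:bellman},
$\E_i[r_i-\chi_i]\le J_\tau+\eps/8$, and so $-\E_i\chi_i\le2$.
Lemma~\ref{lem:var} at level $\iota$ gives $\sum_i\chi_i^2\le CHn$.
Lemma~\ref{lem:conc} at level $\iota$ then bounds the centered partial sums of
$r_i-\chi_i$ by $C(\sqrt{\iota Hn}+H\iota)\le n\eps/2$. Finally,
$\sum_{i\le m}\chi_i\le H(1+n\eps/H)\le2n\eps$. Adding these bounds proves
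(ii). The total failure probability is at most $5e^{-\iota}\le T^{-9}$.
\end{proof}

\begin{remark}[Why the target is fixed]
An optimistic estimate of the reward rate would exceed $J_\tau$, and the
inequality $V_k\ge h$ of Step 4 could then fail. With a fixed attainable
target, each estimate is a valid ceiling for all later ones. This keeps their
range at $H$, and it gives the first case in Step 5. The proof never uses that
$V_k$ is close to $h$.
\end{remark}

\section{Dynamic Regret with an Unknown Path Length}\label{sec:dynamic}

For $j\ge0$, let $\eps_j=4^{-j}$, let $n_j$ be the smallest power of two that
is at least $A/\eps_j^2+B/\eps_j$, and put $c_j=n_j\eps_j$. Then
\[
  4n_j\le n_{j+1}\le16n_j,\qquad c_j\le c_{j+1},\qquad
  A/\eps_j+B\le c_j\le2(A/\eps_j+B).
\]
A trial of \emph{scale} $j$ runs Algorithm~\ref{alg:trial} with length $n_j$
and tolerance $\eps_j$ inside a \emph{slot} of $n_j$ consecutive rounds. It
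\emph{fails}, and stops, as soon as its shortfall $\sum_i(g-r_i)$ exceeds
$40c_j$. It \emph{passes} if its slot ends without a failure.

\medskip\noindent\emph{Algorithmic idea.}
Algorithm~\ref{alg:track} keeps a level $u$ that is meant to lie just above
$J_t$. A long main trial aims slightly below $u$. Failure lowers $u$, and a
pass increases the precision. Shorter trials, called probes, aim above $u$ at
random times, and one that passes shows that $J_t$ has risen. A new cycle
begins when there is evidence of drift. Only the algorithm starts again at
that point; the state of the system is unaffected.

\begin{algorithm}[htbp]
\caption{Tracking the optimal reward rate}
\label{alg:track}
\DontPrintSemicolon
\KwIn{$T$, $d$, $H$ and $S$}
Begin a cycle by setting $u=1$ and $k=0$\;
\While{rounds remain}{
  Begin a stage on the next $n_k$ rounds, with a main trial of scale $k$ and
  target $u-\eps_k$\;
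  \For{$j=0,\dots,k-1$}{
    Cut these rounds into slots of length $n_j$, and the slots into
    consecutive groups of $4^{k-j}$\;
    In each group, independently, choose a uniformly random slot for a probe
    of scale $j$ and target $u+100\eps_j$\;
  }
  Give each round to the trial of smallest scale that has not failed and whose
  slot contains the round. End the stage when a probe passes, or when the main
  trial fails or passes\;
  \lIf{a probe passed, or $300$ main trials of scale $k$ have failed in this
  cycle}{begin a new cycle}
  \lElseIf{the main trial failed}{$u\leftarrow u-\eps_k$}
  \lElse{$k\leftarrow k+1$}
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:linear} and~\ref{ass:span},
Algorithm~\ref{alg:track} satisfies, with probability at least $1-1/T$,
\[
  \sum_{t=1}^T(J_t-r_t)\le\tO\Bigl(d\sqrt{HT}+(dH)^{2/3}T^{2/3}P_T^{1/3}
  +d^8H^2\sqrt{TP_T}+d^9H^2\Bigr).
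\]
The same bound holds for $\Reg_T$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $T<n_0$, the regret is at most $n_0\le4B$. Assume $T\ge n_0$. A cycle $\cC$
that reaches scale $k\ge1$ contains a full stage of scale $k-1$, so
\begin{equation}\label{eq:length}
  |\cC|\ge n_k/16\ge A/(16\eps_k^2).
\end{equation}
Hence every scale in use has $n_k\le16T$. There are $O(\iota)$ such scales,
and each cycle has $O(\iota)$ stages.

\smallskip\noindent\emph{Step 1: what a trial certifies.}
The lengths of slots and groups are powers of two, aligned with the start of
the stage. So in a stage of scale $k$, a slot of scale $j\le k$ contains at
most $\max\{1,n_j/(4^{k-j'}n_{j'})\}\le c_j/c_{j'}$ probes of each scale
$j'<j$. These probes occupy at most $\sum_{j'<j}4^{j'-j}n_j\le n_j/3$ rounds.
They cause at most $\sum_{j'<j}c_j/c_{j'}\le2c_j/A\le c_j/H$ interruptions.

We may therefore apply Lemma~\ref{lem:block} to each trial, given the schedule
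of its stage. For a trial of scale $j$, we take $\cI$ to be the longest
initial part of its slot, within the horizon, with $HP_\cI\le\eps_j/8$. At
most $2T^2$ trials start. Thus all these conclusions hold with probability at
least $1-2T^{-7}$, and we assume that they do.

Consider a trial of scale $j$ and target $g$ whose slot starts at $\tau$.
Suppose that the path length from $\tau$ until it fails or passes is at most
$\eps_j/(8H)$. Then
\begin{equation}\label{eq:cert}
  \text{failure implies }J_\tau<g,\qquad
  \text{a pass implies }J_\tau\ge g-65\eps_j .
\end{equation}
The first claim is Lemma~\ref{lem:block}(i). For the second, the trial played
$m\ge2n_j/3$ rounds, and $m(g-J_\tau)\le43c_j$ by Lemma~\ref{lem:block}(ii).

\smallskip\noindent\emph{Step 2: a cycle ends only if there is drift.}
We claim that a cycle $\cC$ which the algorithm ends at scale $k$ satisfies
\begin{equation}\label{eq:restart}
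  HP_\cC>\eps_k/8 .
\end{equation}
Suppose not. Then \eqref{eq:cert} applies to every trial that fails or passes
in $\cC$. By \eqref{eq:gain}, all the $J_t$ in $\cC$ are within $\eps_k/8$ of
the first one, which we call $J$. The level $u$ is either $1$ or a failed
target, so $u\ge J-\eps_k/8$ throughout. A passing probe of scale $j$ would
give $J+\eps_k/8\ge u+35\eps_j$, which is impossible. When scale $k$ was
entered we had $u\le J+265\eps_k$. This is clear for $k=0$, and for $k\ge1$ it
follows from the pass at scale $k-1$. The $300$th failed target at scale $k$
would then be at most $J-35\eps_k$, contradicting \eqref{eq:cert}. This proves
\eqref{eq:restart}.

Similarly, in every round $t$ of any cycle $\cC$,
\begin{equation}\label{eq:gap}
  J_t-u\le3201\,HP_\cC .
\end{equation}
Indeed, failures of main trials with $\eps_k\ge8HP_\cC$ leave
$u\ge J_t-HP_\cC$. The remaining failures come later, and they lower $u$ by at
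most $300\cdot\frac43\cdot8HP_\cC$ in total.

\smallskip\noindent\emph{Step 3: the regret of a stage.}
Fix a stage with scale $k$ and level $u$ in a cycle $\cC$. Write
$J_t-r_t=(u-r_t)+(J_t-u)$. Every target in the stage is at least $u-\eps_k$.
There are at most $c_k/c_j$ trials of scale $j$, each with shortfall at most
$41c_j$. Hence $\sum_t(u-r_t)\le42(k+1)c_k$.

A trial with a nonpositive target cannot fail, so $u>0$ and $J_t-u\le1$. Say
that round $t$ has \emph{order} $j$ if $101\eps_j<J_t-u\le404\eps_j$. Every
round with $J_t>u$ has an order. Rounds of order at least $k$ contribute at
most $404c_k$ to $\sum_t(J_t-u)$.

Now fix $j<k$. The rounds of order $j$ in one slot of scale $j$ contribute at
most $404c_j$. At most one such slot is cut short by the end of the stage. Call
a slot $\cI$ \emph{rough} if $HP_\cI>\eps_j/8$. We count completed rough slots
in Step 4. Call a slot \emph{revealing} if it is not rough and contains a
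round of order $j$.

By \eqref{eq:gain}, the first round $\tau$ of a revealing slot has
$J_\tau\ge u+100\eps_j$. A probe placed there cannot fail, so the stage lasts
no longer than that slot. Because the model sequence is fixed in advance, the
revealing slots among those planned within the horizon are determined before
the probes are drawn. The probability that none of the first $x$ of them
receives a probe is at most $\exp(-4^{j-k}x)$. Hence, except with probability
$e^{-\iota}$, the stage completes at most $\lceil\iota4^{k-j}\rceil$ revealing
slots. Their contribution is at most
\[
  C\iota4^{k-j}c_j\le C\iota\bigl(c_k+B\eps_j/\eps_k\bigr).
\]
If a round of order $j$ occurs in the stage, then
$\eps_j\le\sqrt{\eps_j}\le C\sqrt{HP_\cC}$ by \eqref{eq:gap}. Also
$1/\eps_k\le4\sqrt{|\cC|/A}$ by \eqref{eq:length}.

Sum over orders and stages. Apart from completed rough slots, a cycle $\cC$
whose last scale is $k$ has regret at most
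\begin{equation}\label{eq:cycle}
  \tO\Bigl(c_k+B\sqrt{HP_\cC|\cC|/A}\Bigr).
\end{equation}

\smallskip\noindent\emph{Step 4: summing.}
Since $n_j\le2A/\eps_j^2+2B/\eps_j$ and
$\min\{x+y,z\}\le x^{1/3}z^{2/3}+\sqrt{yz}$, we have
\[
  \Lambda:=\sup_{j\ge0}\min\{n_jHP_T,\;T\eps_j\}
  \le2(AHP_T)^{1/3}T^{2/3}+2\sqrt{BHTP_T}.
\]
The completed rough slots of scale $j$ are disjoint over the whole run, so
there are at most $8HP_T/\eps_j$ of them. Their rounds of order $j$ contribute
at most $404\min\{8n_jHP_T,T\eps_j\}=O(\Lambda)$.

By \eqref{eq:restart} and \eqref{eq:length}, the algorithm ends at most
$\min\{8HP_T/\eps_k,16T/n_k\}$ cycles at a given scale $k\ge1$. Their terms
$c_k$ in \eqref{eq:cycle} sum to $O(\Lambda)$. Cycles ended at scale $0$ have
no probes. Their total regret is $O(n_0HP_T)$ by \eqref{eq:restart}, and it is
also at most $T$, so it is $O(\Lambda)$. The last cycle has
$c_k\le8\sqrt{AT}+2B$. By the Cauchy--Schwarz inequality, the second terms in
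\eqref{eq:cycle} sum to at most $B\sqrt{HTP_T/A}$. Using $A\le B$, we obtain
\[
  \sum_{t=1}^T(J_t-r_t)\le
  \tO\Bigl(\sqrt{AT}+(AHP_T)^{1/3}T^{2/3}+B\sqrt{HTP_T/A}+B\Bigr),
\]
which is the stated bound. The exceptional events have total probability at
most $2T^{-7}+T^2e^{-\iota}\le1/T$. On them the regret is at most $T$, which
gives the bound in expectation.
\end{proof}

The first two terms of Theorem~\ref{thm:main} cannot be improved beyond
logarithmic factors. Appendix~\ref{app:lower} proves the following statement.

\begin{proposition}\label{prop:lower}
Let $d\ge3$, $H\ge2$, $P\ge0$ and $T\ge d^2H(1+HP)$. For every policy there is
a two-state instance that satisfies Assumptions~\ref{ass:linear}
and~\ref{ass:span} with $S=4$, has $P_T\le P$, and gives
\[
  \Reg_T\ge c\Bigl(d\sqrt{HT}+(dH)^{2/3}T^{2/3}P^{1/3}\Bigr),
\]
where $c>0$ is a universal constant.
\end{proposition}

The last two terms of Theorem~\ref{thm:main} are dominated by the first two
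when $T\ge d^{44}H^8(1+P_T)$. For $P_T=0$, the condition $T\ge d^{16}H^3$
suffices. In these ranges the upper and lower bounds agree up to logarithmic
factors. We have not optimized the thresholds.

\section{Conclusion}\label{sec:conc}

We identified the minimax dynamic regret of drifting linear MDPs without
resets, for large $T/(1+P_T)$. The rate is attained efficiently and without
knowledge of the path length. Its stationary case is the optimal leading term
$d\sqrt{HT}$ for average-reward linear MDPs.

Two questions are left open. The first is whether the same rate holds for all
$T\ge d^2H(1+HP_T)$. Our extra terms come from the covering number of the
value functions, and they are large. The second is whether the decision sets
can also depend on an exogenous adversarial context. This would unite our
model with that of \citet{hu2026}, but a single scalar target would no longer
describe the benchmark.

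\begin{thebibliography}{99}\small

\bibitem[Agarwal et~al.(2023)]{agarwal2023}
Agarwal A, Jin Y, Zhang T (2023) VO$Q$L: Towards optimal regret in model-free
RL with nonlinear function approximation. \emph{COLT}.

\bibitem[Auer et~al.(2019)]{auer2019}
Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with
an unknown number of distribution changes. \emph{COLT}.

\bibitem[Awerbuch and Kleinberg(2008)]{awerbuch2008}
Awerbuch B, Kleinberg R (2008) Online linear optimization and adaptive
routing. \emph{J. Comput. System Sci.} 74(1).

\bibitem[Cassel and Rosenberg(2024)]{cassel2024}
Cassel A, Rosenberg A (2024) Warm-up free policy optimization: Improved regret
in linear Markov decision processes. \emph{NeurIPS}.

\bibitem[Chae et~al.(2025)]{chae2025}
Chae W, Hong K, Zhang Y, Tewari A, Lee D (2025) Learning infinite-horizon
average-reward linear mixture MDPs of bounded span. \emph{AISTATS}.

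\bibitem[Cheung et~al.(2020)]{cheung2020}
Cheung WC, Simchi-Levi D, Zhu R (2020) Reinforcement learning for
non-stationary Markov decision processes: The blessing of (more) optimism.
\emph{ICML}.

\bibitem[Cheung et~al.(2022)]{cheung2022}
Cheung WC, Simchi-Levi D, Zhu R (2022) Hedging the drift: Learning to optimize
under nonstationarity. \emph{Management Sci.} 68(3).

\bibitem[Friedland(1969)]{friedland1969}
Friedland B (1969) Treatment of bias in recursive filtering. \emph{IEEE Trans.
Automatic Control} 14(4).

\bibitem[Fruit et~al.(2018)]{fruit2018}
Fruit R, Pirotta M, Lazaric A, Ortner R (2018) Efficient bias-span-constrained
exploration-exploitation in reinforcement learning. \emph{ICML}.

\bibitem[Hajiabolhassan and Ortner(2023)]{haji2023}
Hajiabolhassan H, Ortner R (2023) Online regret bounds for satisficing in
MDPs. \emph{European Workshop on Reinforcement Learning}.

\bibitem[Hassibi et~al.(1996)]{hassibi1996}
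Hassibi B, Sayed AH, Kailath T (1996) $H^\infty$ optimality of the LMS
algorithm. \emph{IEEE Trans. Signal Processing} 44(2).

\bibitem[He et~al.(2022)]{he2022}
He J, Zhou D, Zhang T, Gu Q (2022) Nearly optimal algorithms for linear
contextual bandits with adversarial corruptions. \emph{NeurIPS}.

\bibitem[He et~al.(2023)]{he2023}
He J, Zhao H, Zhou D, Gu Q (2023) Nearly minimax optimal reinforcement
learning for linear Markov decision processes. \emph{ICML}.

\bibitem[Hong et~al.(2025)]{hong2025a}
Hong K, Chae W, Zhang Y, Lee D, Tewari A (2025) Reinforcement learning for
infinite-horizon average-reward linear MDPs via approximation by
discounted-reward MDPs. \emph{AISTATS}.

\bibitem[Hong and Tewari(2025)]{hong2025b}
Hong K, Tewari A (2025) A computationally efficient algorithm for
infinite-horizon average-reward linear MDPs. \emph{ICML}.

\bibitem[Hu et~al.(2026)]{hu2026}
Hu Z, Yao Y, Zhang J, Zhou Z (2026) Dynamic regret for non-stationary linear
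bandits via misspecification reductions. arXiv:2607.02891.

\bibitem[Jaksch et~al.(2010)]{jaksch2010}
Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement
learning. \emph{J. Machine Learning Res.} 11.

\bibitem[Jin et~al.(2020)]{jin2020}
Jin C, Yang Z, Wang Z, Jordan MI (2020) Provably efficient reinforcement
learning with linear function approximation. \emph{COLT}.

\bibitem[Moulin et~al.(2025)]{moulin2025}
Moulin A, Neu G, Viano L (2025) Optimistically optimistic exploration for
provably efficient infinite-horizon reinforcement and imitation learning.
\emph{COLT}.

\bibitem[Ortner et~al.(2019)]{ortner2019}
Ortner R, Gajane P, Auer P (2019) Variational regret bounds for reinforcement
learning. \emph{UAI}.

\bibitem[Pinelis(1994)]{pinelis1994}
Pinelis I (1994) Optimum bounds for the distributions of martingales in Banach
spaces. \emph{Ann. Probab.} 22(4).

\bibitem[Touati and Vincent(2020)]{touati2020}
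Touati A, Vincent P (2020) Efficient learning in non-stationary linear Markov
decision processes. arXiv:2010.12870.

\bibitem[Wang et~al.(2026)]{wang2026}
Wang J, Zhao P, Zhou ZH (2026) Revisiting weighted strategy for non-stationary
parametric bandits and MDPs. arXiv:2601.01069.

\bibitem[Wei et~al.(2021)]{wei2021linear}
Wei CY, Jafarnia-Jahromi M, Luo H, Jain R (2021) Learning infinite-horizon
average-reward MDPs with linear function approximation. \emph{AISTATS}.

\bibitem[Wei and Luo(2021)]{wei2021master}
Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior
knowledge: An optimal black-box approach. \emph{COLT}.

\bibitem[Wu et~al.(2022)]{wu2022}
Wu Y, Zhou D, Gu Q (2022) Nearly minimax optimal regret for learning
infinite-horizon average-reward MDPs with linear function approximation.
\emph{AISTATS}.

\bibitem[Zhao et~al.(2023)]{zhao2023}
Zhao H, He J, Zhou D, Zhang T, Gu Q (2023) Variance-dependent regret bounds
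for linear bandits and reinforcement learning: Adaptivity and computational
efficiency. \emph{COLT}.

\bibitem[Zhou et~al.(2022)]{zhou2022}
Zhou H, Chen J, Varshney LR, Jagmohan A (2022) Nonstationary reinforcement
learning with linear function approximation. \emph{Trans. Machine Learning
Res.}

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

Let $(\mathcal F_i)$ be a filtration and write
$\E_i=\E[\,\cdot\mid\mathcal F_{i-1}]$. In Section~\ref{sec:block},
$\mathcal F_{i-1}$ contains everything up to the choice of $a_i$, and a
sequence that stops early is extended by zero increments. In both lemmas,
$L\ge\log(2n)$.

\begin{lemma}\label{lem:conc}
Let $\Gamma_i$ and $\gamma_i$ be $\mathcal F_{i-1}$-measurable matrices and
vectors of norm at most one. Let $\zeta_i$ be $\mathcal F_i$-measurable with
$|\zeta_i|\le M$. Put $X_0=0$ and
$X_i=\Gamma_iX_{i-1}+(\zeta_i-\E_i\zeta_i)\gamma_i$. With probability at least
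$1-e^{-L}$, for all $m\le n$,
\[
  \|X_m\|\le C\Bigl(\sqrt{L\textstyle\sum_{i\le m}\zeta_i^2}+ML\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Assume $M>0$ and fix $0<c\le1/(3M)$. Put $y=\Gamma_iX_{i-1}$ and
$F(\xi)=\cosh(c\|y+\xi\gamma_i\|)/\cosh(c\|y\|)$. For $|\xi|\le2M$ we have
$F(\xi)\in[e^{-2/3},e^{2/3}]\subset[1/2,2]$. The function $\cosh\|x\|$ is
smooth, and its Hessian has eigenvalues $\cosh\|x\|$ and
$\sinh\|x\|/\|x\|\le\cosh\|x\|$. Hence $F''\le c^2F\le2c^2$ on this range.

With $\xi=\zeta_i-\E_i\zeta_i$, Taylor's formula gives
$\E_iF(\xi)\le1+c^2\E_i\zeta_i^2$. Since
$e^{-4c^2\zeta_i^2}\le1-2c^2\zeta_i^2$ and $F\ge1/2$, it follows that
$\E_i[F(\xi)e^{-4c^2\zeta_i^2}]\le1$. As $\|y\|\le\|X_{i-1}\|$, the process
$\cosh(c\|X_m\|)\exp(-4c^2\sum_{i\le m}\zeta_i^2)$ is a supermartingale
starting at one. By Ville's inequality, with probability at least
$1-e^{-L}/n$,
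\[
  \|X_m\|\le2L/c+4c\sum_{i\le m}\zeta_i^2\qquad\text{for all }m\le n.
\]
Take a union bound over $c=2^{-j}/(3M)$ for $0\le j<n$. For each $m$, use the
largest of these values that is at most $(L/\sum_{i\le m}\zeta_i^2)^{1/2}$.
Such a value exists because $\sum_i\zeta_i^2\le nM^2$.
\end{proof}

\begin{lemma}\label{lem:var}
Let $Y_i,Y_i'\in[-H,H]$ be measurable for $\mathcal F_{i-1}$ and
$\mathcal F_i$, respectively, and put $\zeta_i=Y_i'-Y_i$. Suppose that
$Y_{i+1}\ne Y_i'$ for at most $N$ indices. With probability at least
$1-e^{-L}$, for all $m\le n$,
\[
  \sum_{i\le m}\zeta_i^2\le CH\Bigl(\sum_{i\le m}[-\E_i\zeta_i]_++H(N+L)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Let $U=\sum_{i\le m}\zeta_i^2$ and $\gamma_i=(Y_i+H)/(2H)\in[0,1]$. Summing
the identity $\zeta_i^2=(Y_i'+H)^2-(Y_i+H)^2-4H\gamma_i\zeta_i$ gives
\[
  U\le4H^2(N+1)+4H\sum_{i\le m}[-\E_i\zeta_i]_+
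  +4H\Bigl|\sum_{i\le m}\gamma_i(\zeta_i-\E_i\zeta_i)\Bigr| .
\]
By Lemma~\ref{lem:conc} in dimension one, the last term is at most
$CH(\sqrt{LU}+HL)\le U/2+CH^2L$.
\end{proof}

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the two-state chain of \citet{jaksch2010} with the hypercube actions of
\citet{wu2022}. As in \citet{cheung2022}, its parameter is redrawn on every
block. Set
\[
  m=d-2,\quad q=\frac1{2H},\quad
  n=\min\Bigl\{T,\Bigl\lceil\Bigl(\frac{mT}{P\sqrt H}\Bigr)^{2/3}\Bigr\rceil\Bigr\},
  \quad\Delta=\frac m{20\sqrt{nH}},
\]
with $n=T$ if $P=0$. The condition on $T$ gives $n\ge m^2H$, so
$\Delta\le q/2$. Cut the horizon into blocks of length $n$, the last possibly
shorter. Draw an independent uniform $\vartheta\in\{\pm1\}^m$ for each block.

\smallskip\noindent\emph{The instance.}
The states are $0$ and $1$, with $s_1=0$, and the reward equals the state.
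State $0$ has the actions $(v/\sqrt{2m},1/\sqrt2,0)$ for $v\in\{\pm1\}^m$.
State $1$ has the single action $(0,0,1)$. Let $\theta_t=(0,0,1)$ and
\[
  \mu_t(1)=\bigl(\sqrt{2/m}\,\Delta\vartheta,\ \sqrt2\,q,\ 1-q\bigr),\qquad
  \mu_t(0)=\bigl(-\sqrt{2/m}\,\Delta\vartheta,\ \sqrt2\,(1-q),\ q\bigr).
\]
The chain leaves state $1$ with probability $q$. It leaves state $0$ with
probability $q+\Delta\ip v\vartheta/m$, which lies in $[q/2,3q/2]$. We have
$\|\mu_t\|\le4$. Equation \eqref{eq:bellman} holds for every $\vartheta$ with
\[
  J=\frac{q+\Delta}{2q+\Delta},\qquad h(0)=0,\qquad
  h(1)=\frac1{2q+\Delta}\in[4H/5,H].
\]
Each block boundary adds at most $6\Delta$ to the path length. If $n=T$ there
is no boundary. Otherwise $P_T\le6\Delta T/n\le P$.

\smallskip\noindent\emph{The regret.}
Let $v_t$ be the sign vector played at round $t$ when $s_t=0$, and let
$\vartheta_t$ be the current parameter. Since $h$ is the same in all blocks
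and $h(s_1)=0$, summing \eqref{eq:bellman} along the trajectory gives
\[
  \Reg_T\ge\frac{2h(1)\Delta}m\sum_{t=1}^T\sum_{j=1}^m
  \Pr(s_t=0,\ v_{t,j}\ne\vartheta_{t,j}).
\]
In every instance, $\Pr(s_{t+1}=0)\ge q+(1-5q/2)\Pr(s_t=0)$. Hence
$\Pr(s_t=0)\ge2/5$ for all $t$.

Fix $t$ and $j$, and consider two instances that differ only in coordinate $j$
of the parameter of the current block. Their transition laws differ in at most
$n$ earlier rounds. In each of these rounds the Kullback--Leibler divergence
is at most $(2\Delta/m)^2/(\frac q2\cdot\frac58)\le26H\Delta^2/m^2$. The total
is at most $26/400$. By Pinsker's inequality, the two laws of the history up
to $a_t$ are within $1/5$ in total variation. Therefore the two probabilities
of the event $\{s_t=0,\ v_{t,j}\ne\vartheta_{t,j}\}$ sum to at least
$2/5-1/5$.

Averaging over the parameters, some instance has
\[
  \Reg_T\ge\frac{2h(1)\Delta T}{10}\ge\frac{mT}{125}\sqrt{\frac Hn}.
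\]
The claim follows from $m\ge d/3$ and
$n\le\min\{T,\,2(mT/(P\sqrt H))^{2/3}\}$.\hfill$\square$

\end{document}
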